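# How Many Attention Heads Does Training Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

Most attention heads of a trained transformer can be removed with little effect, while a few decide its performance on particular tasks. Nguyen, Bair and Kolter (2026) showed that training can produce such localization in a one-layer model with three diagonal heads and fixed features. We ask *whether localization is a general consequence of training*. We consider standard softmax transformers of any depth, with dense weights and learned representations, on an arbitrary finite dataset. Queries and keys start small, and all weights are trained by gradient descent with vanishing noise. We prove that *the number of heads that ever leave uniform attention is bounded independently of the number of heads in the model*. The result covers the time scale on which attention is learned, for as long as the weights stay in an arbitrary fixed ball. It needs no regularization and no nondegeneracy assumption. Consequently, one bounded set of heads accounts for the effect of every sparse ablation on every task. For gated, centered and linear heads, we prove a bound of the same kind for gradient descent without noise.

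## 1 Introduction

Trained transformers use their attention heads unevenly. Many heads can be pruned at almost no cost (Michel et al., 2019; Voita et al., 2019). Others implement recognizable operations and appear abruptly during training (Olsson et al., 2022). Nguyen et al. (2026) found that deleting up to three well-chosen heads can even improve a language model on a given task. They call this *Capability Enhancement Localization* (CEL).

These observations all require that the model concentrate its computation in a few heads. The training objective does not demand this, since the work of one head can be divided among any number of copies. The explanation must therefore lie in the training dynamics.

Nguyen et al. gave such an explanation in a solvable model. There the features are supplied, the matrices are diagonal, and the loss separates across features. They leave learned representations and interacting features open. We study the general question: *given an arbitrary dataset and a transformer with very many heads, how many of them does training use?*

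**Contribution.** We show that, from small initialization, the answer does not grow with the number of heads.

1. Theorem 1 treats standard deep transformers trained with vanishing noise. Training passes through finitely many plateaus, and each plateau activates at most one head, chosen by an explicit rule. The number of plateaus, and hence of activated heads, is bounded independently of the number of heads.
2. Theorem 2 shows that the activated heads account for the effect of ablation on all tasks at once. If a sparse ablation improves a task, then its restriction to these heads improves the task by nearly as much.
3. Theorem 3 removes the noise when heads vanish to order at least three at the origin. This class contains the heads of Nguyen et al., now with dense weights, any depth and any data.

## 2 Related Work

**Head specialization.** Existing analyses fix a data model and a single attention layer. Examples are multi-task in-context regression (Chen et al., 2024), positional copying with isotropic tokens (Yüksel et al., 2026), and a high-dimensional single-location model (Sagitova et al., 2026). These works describe what the heads learn. We bound how many heads learn an attention pattern, without a data model.

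**Incremental learning.** Full saddle-to-saddle trajectories are known for diagonal linear networks (Pesme and Flammarion, 2023) and for ReLU networks on orthogonal data (Town et al., 2026). The closest result for deep transformers is that of Boix-Adserà et al. (2023). It uses diagonal weights, and it assumes that activations never tie, that each stage ends at a strict local minimum on its support, and that transitions are robust. We adopt their logarithmic scaling of time and weights, but none of these assumptions.

Kunin et al. (2025) proposed that units activate when an accumulated utility reaches a threshold, and proved this for diagonal linear networks. Our selection rule has that form. Zhang et al. (2025) argued, partly heuristically, that networks gain one effective unit at a time. To our knowledge, no earlier work bounds the number of active heads independently of width for general data.

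**Tools.** Our length estimate adapts Kurdyka (1998); see Josz (2023) for gradient descent. Fukumizu and Amari (2000) embed stationary points of narrow networks into wide ones. We need the converse, which we obtain by a Carathéodory-type reduction (compare Bach, 2017). The use of noise to stabilize growth exponents is in the spirit of Ledrappier and Young (1991). Theorem 3 uses self-similar variables (Giga and Kohn, 1985) and the stable-manifold argument of Lee et al. (2016).

## 3 Motivation: Sparse Head Ablation

**Notation.** The model has $L$ attention layers with $H$ heads each, model dimension $d$ and head dimension $k$. Head $h$ has matrices $Q_h,K_h,V_h,O_h^\top\in\mathbb R^{k\times d}$. We group them as
$$a_h=(Q_h,K_h)\in\mathbb R^{2kd},\qquad w_h=[V_h,\ O_h^\top]\in\mathbb R^{k\times 2d}.$$
The vector of all weights is $\theta$. Unmarked norms are Euclidean for vectors and operator norms for matrices.

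**Ablation and gain.** A *task* $\mathcal T$ is a distribution of labeled inputs from a fixed bounded set, together with a loss that is 1-Lipschitz in the prediction. It need not be related to the training data. For a set $\mathcal E$ of heads, the *gain* $\Delta_{\mathcal T}(\mathcal E)$ is the decrease in task risk when their outputs are set to zero. We write $\Delta^{\rm unif}_{\mathcal T}(\mathcal E)$ for the decrease when only their attention patterns are reset, by setting $a_h=0$.

**Objective.** We seek a set $\mathcal A$ of heads, of size bounded independently of $H$, such that ablating $\mathcal E$ has nearly the same effect as ablating $\mathcal E\cap\mathcal A$.

## 4 A General Theory of Head Localization

### 4.1 Data, Transformer, and Training

**Data and architecture.** The training set consists of $N$ arbitrary labeled sequences of length $P$. An attention layer maps $Z\in\mathbb R^{P\times d}$, with rows $z_i$, to
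$$\sum_h\operatorname{softmax}(\Lambda_h)\,Z\,V_h^\top O_h^\top,\qquad \Lambda_{h,ij}=\langle Q_hz_i,\ U_{ij}K_hz_j\rangle+b_{ij}.$$
The matrices $U_{ij}$ and the mask $b$ are fixed and shared within the layer. This covers causal masking and rotary embeddings. We call the pattern at $a_h=0$ *uniform*.

The other blocks, and the nonnegative loss, may be any smooth maps definable in one o-minimal structure containing $\exp$. This includes trainable embeddings, residual connections, normalization with a positive stabilizer, MLPs with SiLU, SwiGLU or GELU, and the squared and cross-entropy losses (Wilkie, 1996; Speissegger, 1999).

**Training objective.** Let $\mathcal L_0$ be the training loss and $\mathcal L=\mathcal L_0+\frac\lambda2\|\theta\|^2$, with $\lambda\ge0$. The main case is $\lambda=0$. The logits are bilinear in $(Q_h,K_h)$, so
$$\nabla_{a_h}\mathcal L_0=-G_h(\theta)a_h,\qquad G_h(\theta)=-\sum_{\text{examples},\,i,\,j}\frac{\partial\mathcal L_0}{\partial\Lambda_{h,ij}}\,\nabla^2_{a_h}\Lambda_{h,ij}.$$
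The matrix $G_h$ is symmetric with zero diagonal blocks, so its largest eigenvalue is $\|G_h\|$.

**Initialization and algorithm.** We draw $a_h^0\sim N(0,\alpha^2I)$. The entries of $V_h$ and $O_h$ are independent centered Gaussians, with fixed variances shared by the heads of a layer. The remaining weights have any fixed law. All these draws are independent. The update is
$$\theta^{n+1}=\theta^n-\eta\nabla\mathcal L(\theta^n)+\varepsilon\,\Sigma(\theta^n)\xi^n,\qquad \xi^n\overset{\rm iid}\sim N(0,I).\tag{1}$$
Here $\Sigma(\theta)$ multiplies the coordinates of each $a_h$ by $\|a_h\|$ and leaves the others unchanged. The noise on the small weights is thus relative, as in an idealized rounding error. We set $T=\log(1/\alpha)$ and consider limits in which
$$\alpha\to0,\qquad \varepsilon\le T^{-2},\qquad \log(1/\varepsilon)=o(T).\tag{2}$$

**Horizon.** Fix any $S,R>0$. Let $\tau$ be the smaller of $\lfloor ST\rfloor$ and the first $n$ with $\|\theta^n\|>R$. The step size $\eta\in(0,1]$ is fixed and satisfies
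$$\eta\|\nabla\mathcal L\|,\quad \eta\|\nabla^2\mathcal L\|,\quad \eta(\lambda+\|G_h\|)\ \le\ \tfrac12\qquad\text{on }\mathbb B=\{\|\theta\|\le R+1\}.\tag{3}$$

### 4.2 Stationarity Does Not Determine the Number of Heads

**Proposition 1 (Stationary loss levels).**

1. **Finitely many levels:** There is a finite set that contains the critical values of $\mathcal L_0$ for every $H$. Its size $J_\star$ is bounded in terms of $N$, $P$, the loss, and the architecture other than $H$.
2. **Arbitrary spreading:** Replacing a head by $r$ copies, each with output matrix $O_h/r$, preserves the predictor and stationarity for $\mathcal L_0$.

*Proof sketch.* A layer affects the rest of the network through its outputs and its backpropagated gradients. These are $2NPd$ numbers, so $2NPd$ rescaled heads can reproduce them. Appendix A.2 gives the proof. $\square$

Extra heads therefore create only boundedly many loss levels, but each level can be realized with the work spread over arbitrarily many heads. We next show that training does not spread it.

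### 4.3 Training Activates Boundedly Many Heads

For $s\in[0,S]$, let $\theta_\alpha(s)=\theta^{\min(\lfloor sT\rfloor,\tau)}$. Define $x_{\alpha,h}(n/T)=T^{-1}\log\|a_h^n\|$ for $n\le\tau$, interpolated linearly and held constant after $\tau/T$. This exponent starts near $-1$. While it stays bounded below zero, the head is uniform up to a power of $\alpha$.

**Theorem 1 (Training-induced head localization).** Along any sequence satisfying (2), the laws of $(\theta_\alpha,(x_{\alpha,h})_h,\tau/T)$ are tight in $L^1\times C([0,S])^{LH}\times[0,S]$. Let $(\theta,(x_h)_h,s_*)$ have any limit law. Define the *activation time* $t_h=\min\{s:x_h(s)=0\}$, with $t_h=\infty$ if there is none. Almost surely:

1. **Plateaus:** There are times $0=s_0<\dots<s_J=s_*$ such that $\theta(s)$ equals a stationary point $\theta_j$ on $(s_{j-1},s_j)$. The losses $\mathcal L(\theta_j)$ strictly decrease. If $\lambda=0$, then $J\le J_\star$.
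2. **Selection rule:** For $s\le\min(t_h,s_*)$,
$$x_h(s)=-1+\int_0^s\log\big(1-\eta\lambda+\eta\|G_h(\theta(r))\|\big)\,dr.$$
3. **One head per plateau:** Every finite $t_h$ belongs to $\{s_1,\dots,s_J\}$. Two heads cannot share a finite activation time $t$ if each of their layers has at least $H_0=\lceil4d/k\rceil+2$ heads not activated before $t$.
4. **Localization:** If $\lambda=0$ and $H\ge J_\star+H_0$, at most $J_\star$ heads in the whole network are activated.

In the setting of item 4, for each $\delta>0$ there is $\gamma>0$ with the following property. For all small $\alpha$ and all $\varepsilon\in[\alpha^\gamma,T^{-2}]$,
$$\Pr\Big(\#\big\{h:\max_{n\le\tau}\|a_h^n\|>\alpha^\gamma\big\}\le J_\star\Big)\ge1-\delta.\tag{4}$$

The proof is in Appendix A.3. The bound $J_\star$ does not depend on $H$, $R$, $S$ or $\eta$.

**Interpretation of Theorem 1.** Each head runs a clock whose speed measures how much a small attention pattern in that head would help. For $\lambda=0$, a head remains unused only if $\int_0^{s_*}\log(1+\eta\|G_h\|)\,ds<1$. Each activation ends a plateau, and Proposition 1 limits the number of plateaus.

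The main difficulty is to exclude ties, because the clocks depend on a trajectory that we cannot compute. We use the fact that the loss sees the uniform heads of a layer only through $\sum_hO_hV_h$. Their individual shares of this sum remain random even after the loss curve is known.

### 4.4 Localization Confines the Effect of Ablation

**Theorem 2 (One set of heads for all tasks).** Let $\lambda=0$, $H\ge J_\star+H_0$ and $\delta\in(0,1)$. There is $\gamma>0$ such that, for all small $\alpha$ and all $\varepsilon\in[\alpha^\gamma,T^{-2}]$, the following holds with probability at least $1-\delta$. If the weights stay in the ball of radius $R$ through step $\lfloor ST\rfloor$, then the model at that step has a set $\mathcal A$ of at most $J_\star$ heads such that
$$\big|\Delta^{\rm unif}_{\mathcal T}(\mathcal E)-\Delta^{\rm unif}_{\mathcal T}(\mathcal E\cap\mathcal A)\big|\le C\alpha^\gamma,$$
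$$\big|\Delta_{\mathcal T}(\mathcal E)-\Delta_{\mathcal T}(\mathcal E\cap\mathcal A)\big|\le C|\mathcal E|\,\frac{(J_\star+1)\log(LH/\delta)}{H-J_\star}$$
for every task $\mathcal T$ and every set $\mathcal E$. The constant $C$ depends only on $R$, the input bound, and the architecture other than $H$.

The proof is in Appendix A.4.

**Interpretation of Theorem 2.** The second bound is of order $|\mathcal E|\log H/H$ when $R$ is fixed. A fixed $R$ is the natural scale when the value and output entries have initial variance $O(1/H)$. Heads outside $\mathcal A$ are then individually redundant for every task. Every substantial sparse gain or loss is already produced inside $\mathcal A$.

### 4.5 Localization Without Noise

Now replace each head by a *unit* $\varphi(Z;\omega)$ with weights $\omega\in\mathbb R^p$. Assume that $\varphi$ is smooth, definable, and linear in one block of $\omega$. Assume also that its $\omega$-derivatives of order less than $\kappa$ vanish at $\omega=0$, for some $\kappa\ge3$.

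Examples with $\kappa=4$ are linear attention, softmax attention with centered values, and the paired-memory head of Nguyen et al. with dense matrices. Examples with $\kappa=3$ are a standard head multiplied by a trainable scalar gate, and a SwiGLU neuron without biases. Proposition 1 holds for such units with the same proof.

**Theorem 3 (Plain gradient descent).** Initialize $\omega_h^0=\alpha g_h$, with the other weights at any fixed value. Run gradient descent on $\mathcal L_0$ without noise, under the first two conditions in (3). Define $\tau$ using $T=\alpha^{2-\kappa}$. For Lebesgue-almost every $(g_h)_h$, there is $C<\infty$ such that, for all small $\alpha$,
$$\#\big\{h:\max_{n\le\tau}\|\omega_h^n\|>C\alpha\big\}\ \le\ J_\star\left(1+L\binom{p+\kappa-1}{\kappa}\right).$$

This bound is again independent of $H$. The proof, in Appendix A.5, counts dimensions. Each activation imposes one equation on the initialization, and the plateaus supply only boundedly many unknowns.

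## 5 Discussion and Limitations

**Noise.** We do not prove Theorem 1 for standard heads without noise. The noise hides inactive heads from the rest of the network. It also keeps them from being nearly orthogonal to their fastest-growing direction.

**Horizon and boundedness.** The theorems cover any fixed multiple of the activation time scale, up to the exit from a fixed ball. With $\lambda>0$, Lemma 1 shows that with probability tending to one there is no exit on the event $\lambda R^2/2>\mathcal L(\theta^0)+1$. With $\lambda=0$, weights may diverge, and we claim nothing after the exit.

**Quantitative scope.** The constant $J_\star$ is a worst-case bound and may be very large. Item 3 of Theorem 1 is sharper, since it counts only the plateaus that occur. We take $\alpha\to0$ at fixed $H$ and give no rate. Finally, Theorem 2 locates beneficial ablations, but whether one exists depends on the task.

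## 6 Conclusion and Future Work

Head localization does not depend on diagonal weights, fixed features or a special task. In the regime studied here, it holds at every depth and on every finite dataset. Natural next steps are to replace the noise in (1) by minibatch noise, to follow diverging logits, and to bound the number of plateaus in terms of the structure of the task.

### AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- E. Boix-Adserà, E. Littwin, E. Abbe, S. Bengio, J. Susskind. Transformers learn through gradual rank increase. *NeurIPS*, 2023.
- S. Chen, H. Sheen, T. Wang, Z. Yang. Training dynamics of multi-head softmax attention for in-context learning. *COLT*, 2024.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
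- M. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.
- K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.
- Y. Giga, R. Kohn. Asymptotically self-similar blow-up of semilinear heat equations. *CPAM*, 1985.
- C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*, 2023.
- D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. *NeurIPS*, 2025.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- F. Ledrappier, L.-S. Young. Stability of Lyapunov exponents. *Ergodic Theory Dynam. Systems*, 1991.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- P. Michel, O. Levy, G. Neubig. Are sixteen heads really better than one? *NeurIPS*, 2019.
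- A. T. Nguyen, A. Bair, Z. Kolter. Can capability enhancement be localized? arXiv preprint, 2026.
- C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895, 2022.
- S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.
- M. Sagitova, O. Duranthon, L. Zdeborová. Specialization of softmax attention heads. arXiv:2603.03993, 2026.
- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
- P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 1999.
- J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazić. Mildly overparameterized ReLU networks on orthogonal data. arXiv:2605.27097, 2026.
- E. Voita, D. Talbot, F. Moiseev, R. Sennrich, I. Titov. Analyzing multi-head self-attention. *ACL*, 2019.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *JAMS*, 1996.
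- O. K. Yüksel, R. Alvarez Lucendo, N. Flammarion. Incremental learning of sparse attention patterns in transformers. *ICML*, 2026.
- Y. Zhang, A. Saxe, P. Latham. Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. arXiv:2512.20607, 2025.

## A Supporting Results and Proofs for Section 4

### A.1 Cited Results and Conventions

We use four published facts.

- **(F1)** A definable $C^1$ function has finitely many critical values. In a definable family, their number is uniformly bounded (van den Dries, 1998).
- **(F2)** Let $f>0$ be definable and $C^1$ on a bounded open set. There are $\rho>0$ and a positive increasing $C^1$ function $\psi$ on $(0,\rho)$ such that $\psi'(f)\|\nabla f\|\ge1$ wherever $f<\rho$. Bounded gradient trajectories of smooth definable functions converge (Kurdyka, 1998).
- **(F3)** An $r\times r'$ corner of a Haar orthogonal matrix of order at least $r+r'$ has a Lebesgue density (Eaton, 1989, Chapter 7).
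- **(F4)** A fixed point of a smooth local diffeomorphism has a neighborhood such that all forward orbits staying in it lie on one $C^1$ manifold. This manifold is tangent to the generalized eigenspace of the eigenvalues of modulus at most one (Shub, 1987, Theorem III.7).

Set $\sigma=T^{-3/2}$ and $B_h(\theta)=(1-\eta\lambda)I+\eta G_h(\theta)$. On $\mathbb B$, the spectrum of $B_h$ lies in $[\frac12,\frac32]$, and $\|B_h\|=1-\eta\lambda+\eta\|G_h\|$. By (1),
$$a_h^{n+1}=B_h(\theta^n)a_h^n+\varepsilon\|a_h^n\|\xi_h^n.$$
With probability tending to one, $\|\xi^n\|\le T^{1/4}$ for all $n\le ST$. On this event, for large $T$, each noise term before $\tau$ has norm at most $\sigma$, and its part on $a_h$ has norm at most $\sigma\|a_h^n\|$. By (3), the iterates through $\tau$ then lie in $\mathbb B$. We ignore runs with $\|\theta^0\|>R$, for which $\tau=0$ and the claims are trivial. Constants may depend on $H$ unless stated otherwise.

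### A.2 Proof for Section 4.2

*Proof of Proposition 1.* Let $\theta$ be stationary. Let $Z_\ell$ collect the inputs of layer $\ell$ over the training set, and let $\Upsilon_\ell$ be the gradient of $\mathcal L_0$ with respect to that layer's outputs. For a head $h$ of the layer, let $Y_h$ be its outputs. Put $Y_h'=\nabla_{Z_\ell}\langle\Upsilon_\ell,Y_h\rangle$, with $\Upsilon_\ell$ held fixed. The vector $(Y_h,Y_h')\in\mathbb R^{2NPd}$ is linear in $O_h$.

Choose a basis among these vectors, and write their total sum in that basis with coefficients $c_h$. Keep only the basis heads, and replace $O_h$ by $c_hO_h$. Do this in every layer.

By forward induction, all activations on the training set are unchanged. By backward induction, so are all backpropagated gradients. Hence the gradients of the weights outside the heads still vanish. In a kept head, the gradient in $O_h$ is unchanged and the other gradients are multiplied by $c_h$, so they vanish too.

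Padding with zero heads gives a stationary point with the same loss and exactly $2NPd$ heads per layer. Item 1 follows from (F1) for that one network, with the dataset as the parameter of the family. The same gradient computation, with coefficients $1/r$, proves item 2. $\square$

### A.3 Supporting Results and Proofs for Section 4.3

The first lemma is deterministic. It shows that the weights cannot move far unless the loss falls.

**Lemma 1 (Finite length and plateaus).** Consider sequences $\theta^0,\dots,\theta^\tau\in\mathbb B$ with $\tau\le ST$ and $\|\theta^{n+1}-\theta^n+\eta\nabla\mathcal L(\theta^n)\|\le\sigma$. Write $\mathcal L_n=\mathcal L(\theta^n)$.

1. There is a bounded, continuous, nondecreasing $\Psi$ such that, as $T\to\infty$, uniformly over these sequences and over $i\le j\le\tau$,
$$\sum_{n=i}^{j-1}\|\theta^{n+1}-\theta^n\|\le\Psi(\mathcal L_i)-\Psi(\mathcal L_j)+o(1),\qquad \frac\eta3\sum_{n=i}^{j-1}\|\nabla\mathcal L(\theta^n)\|^2\le\mathcal L_i-\mathcal L_j+o(1).\tag{5}$$
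2. Every family of such sequences with $T\to\infty$ has a subsequence with the following form. We have $\tau/T\to s_*$, and there are $0=s_0<\dots<s_J=s_*$ such that $\theta^{\lfloor sT\rfloor}$ converges locally uniformly on $(s_{j-1},s_j)$ to a stationary point $\theta_j$. The losses $\mathcal L(\theta_j)$ strictly decrease.

*Proof.* **Step 1: The function $\Psi$.** Let $\chi(y)=\inf\{\|\nabla\mathcal L(\theta)\|:\theta\in\mathbb B,\ \mathcal L(\theta)=y\}$, with $\inf\emptyset=\infty$. This function is lower semicontinuous and is bounded below away from the finitely many critical values. Applying (F2) to $\pm(\mathcal L-c)$ at each critical value $c$ shows that $1/\chi$ is integrable. Define
$$\Psi(y)=8\int_{-\infty}^y\frac{dz}{\chi(z)},\qquad\Psi_\sigma(y)=8\int_{-\infty}^y\frac{dz}{\max(\chi(z),\sigma)}.$$
By dominated convergence, $\Psi_\sigma\to\Psi$ uniformly.

**Step 2: One update.** Write $g=\|\nabla\mathcal L(\theta^n)\|$. If $\eta g\ge4\sigma$, the step has length at most $\frac54\eta g$, and Taylor's formula gives
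$$\mathcal L_n-\mathcal L_{n+1}\ge\left(1-\tfrac14-\tfrac{25}{64}\right)\eta g^2\ge\tfrac13\eta g^2.$$
The gradient norm is at most $2g$ along the step, so $\max(\chi,\sigma)\le2g$ on $[\mathcal L_{n+1},\mathcal L_n]$. Hence $\Psi_\sigma$ falls by at least $\frac43\eta g$, which exceeds the step length.

If $\eta g<4\sigma$, the step has length at most $5\sigma$. The loss changes by $O(\sigma^2)$, and $\Psi_\sigma$ changes by $O(\sigma)$. Summing both cases proves (5), since $\sigma T\to0$.

**Step 3: The limit.** The stopped paths have bounded variation. Helly's theorem gives a subsequence with a pointwise limit $\theta(s)$ and $\tau/T\to s_*$. By the second inequality in (5), $\mathcal L(\theta(s))$ is nonincreasing, and $\theta(s)$ is stationary for almost every $s<s_*$. The limiting loss is therefore a step function taking critical values. On each of its intervals, the first inequality shows that $\theta(s)$ is constant and that convergence is locally uniform. $\square$

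The next two lemmas describe the growth of one head.

**Lemma 2 (Invariant cone).** Let $B$ be a symmetric positive semidefinite $p\times p$ matrix, and let $\zeta>0$.

1. Suppose that $\mu\ge0$, that $B$ has no eigenvalue in $(\mu,\mu+4\zeta)$, and that $\|u'-Bu\|\le\zeta\|u\|$. Let $u_+$ and $u_-$ be the norms of the components of $u$ above and below this gap. If $u_+\ge u_-$, then $u'_+\ge(\mu+2\zeta)u_+\ge u'_-$. If $u_+<u_-$, then $u'_-\le(\mu+2\zeta)u_-$.
2. If $\|B\|\ge4p\zeta$ and $\|A_i-B\|\le\zeta$ for all $i$, then $\|A_r\cdots A_1\|\ge(\|B\|-4p\zeta)^r$.

*Proof.* Item 1 follows from $u'_+\ge(\mu+4\zeta)u_+-\zeta\|u\|$, from $u'_-\le\mu u_-+\zeta\|u\|$, and from $\|u\|\le2\max(u_+,u_-)$. For item 2, one of the $p$ consecutive open intervals of length $4\zeta$ below $\|B\|$ contains no eigenvalue. Iterate item 1 with that gap, starting from a top eigenvector. $\square$

**Lemma 3 (Growth at the top rate).** Let $B_0,\dots,B_{\tau-1}$, with $\tau\le ST$, be deterministic symmetric $p\times p$ matrices with spectra in $[\frac12,\frac32]$ and $\sum_n\|B_{n+1}-B_n\|\le C$. Let $a^{n+1}=B_na^n+\varepsilon\|a^n\|\xi^n$, with $a^0\ne0$. Under (2),
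$$\max_{n\le\tau}\Big|\log\frac{\|a^n\|}{\|a^0\|}-\sum_{i<n}\log\|B_i\|\Big|=o(T)$$
in probability, uniformly over the matrices and $a^0$.

*Proof.* The chain has the same law as $a^{n+1}=(B_n+\varepsilon\Xi_n)a^n$, where the $\Xi_n$ are independent standard Gaussian matrices. With probability tending to one, $\varepsilon\|\Xi_n\|\le\sigma$ for all $n$. This gives the upper bound on $\|a^n\|$.

For the lower bound, fix a small $\zeta>0$. Split the indices into at most $1+2C/\zeta$ intervals, on each of which $B_n$ stays within $\zeta/2$ of its first value. If $n-1$ lies in the interval starting at $b$, then
$$a^n=\Pi\,(B_b+\varepsilon\Xi_b)a^b,$$
where $\Pi$ is the product of the factors with indices $b+1,\dots,n-1$. Condition on $\Pi$ and $a^b$, which are independent of $\Xi_b$. The component of $(B_b+\varepsilon\Xi_b)a^b$ along a top right singular vector of $\Pi$ is Gaussian with standard deviation $\varepsilon\|a^b\|$. Hence, except with probability $T^{-2}$,
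$$\|a^n\|\ge\varepsilon T^{-2}\|\Pi\|\,\|a^b\|.$$
Take a union bound over $n$. Lemma 2 gives $\|\Pi\|\ge(\|B_b\|-4p\zeta)^{n-b-1}$. Chaining over the intervals yields
$$\log\frac{\|a^n\|}{\|a^0\|}\ge\sum_{i<n}\log\|B_i\|-O(\zeta T)-\Big(1+\frac{2C}\zeta\Big)\log\frac{2T^2}\varepsilon.$$
The last term is $o(T)$ by (2), and $\zeta$ is arbitrary. $\square$

Lemma 3 requires matrices that do not react to the head's own noise. We obtain them from a comparison process.

Fix a set $D$ of heads, and let $\pi$ set $a_h=0$ for all $h\in D$. The *reference run* $\bar\theta$ follows (1) from $\pi\theta^0$, so these coordinates stay zero. Let $\bar\tau$ be its stopping time. For $h\in D$, attach a *probe* driven by fresh noise:
$$\tilde a_h^0=a_h^0,\qquad\tilde a_h^{n+1}=B_h(\bar\theta^n)\tilde a_h^n+\varepsilon\|\tilde a_h^n\|\tilde\xi_h^n.$$
Let $\tilde\theta$ be $\bar\theta$ with the probes inserted as its $a_h$ coordinates. Define
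$$y_h(s)=-1+\int_0^{\min(s,\bar\tau/T)}\log\|B_h(\bar\theta^{\lfloor rT\rfloor})\|\,dr,\qquad M_h(s)=\max_{r\le s}y_h(r).$$
By Lemma 1, the reference run has bounded variation with probability tending to one. Conditioning on it and applying Lemma 3 gives
$$\max_{n\le\bar\tau}\big|T^{-1}\log\|\tilde a_h^n\|-y_h(n/T)\big|\to0\quad\text{in probability}.\tag{6}$$

**Lemma 4 (Small heads are invisible).** Stop each of the chains $\theta$ and $\tilde\theta$ at the first step $\nu$ at which $n=\lfloor ST\rfloor$, or its norm exceeds $R$, or $\|a_h\|>\varepsilon^2$ for some $h\in D$. The two stopped chains are at total variation distance $O(\varepsilon\sqrt T)$.

*Proof.* Both chains have the same initial law. At a state $\theta$, both have Gaussian transitions with covariance $\varepsilon^2\Sigma(\theta)^2$, which is almost surely nonsingular. Before stopping, $\|\theta-\pi\theta\|=O(\varepsilon^2)$. For every head $g$, the two means on $a_g$ differ by
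$$(B_g(\theta)-B_g(\pi\theta))a_g=O(\varepsilon^2\|a_g\|).$$
On the other coordinates they differ by $O(\varepsilon^2)$. Each step therefore contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality finish the proof. $\square$

For $\tilde\theta$ we have $\nu\le\bar\tau$, so (6) applies through $\nu$. We now come to the central lemma.

**Lemma 5 (No ties).** Let $h\ne h'$ belong to $D$. Suppose that $D$ contains at least $H_0$ heads from each of their layers. Then
$$\lim_{\gamma\to0}\ \limsup_{\alpha\to0}\ \Pr\big(\exists s\in[0,S]:\ |M_h(s)|\le\gamma,\ |M_{h'}(s)|\le\gamma\big)=0.$$

*Proof.* We first treat two heads in the same layer.

**Step 1: Rotational symmetry.** Stack the matrices $w_g$ of the heads of $D$ in this layer into $W\in\mathbb R^{m\times2d}$. Then $m\ge4d+2k$. In the reference run these heads share one attention pattern. The layer thus depends on $W$ only through $\sum_gO_gV_g$, which is a block of $W^\top W$.

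Consequently, for orthogonal $\Omega$, the map $W\mapsto\Omega W$ preserves the norm and the loss on the range of $\pi$. The gradient lies in that range, and the noise on $W$ is isotropic. So the map commutes with the transition kernel. It also preserves the initial law.

For these heads, the definition of $G_g$ gives $G_g(\bar\theta)=\Gamma(\bar\theta)[O_gV_g]$. The linear map $\Gamma(\bar\theta)$ is built from the layer's inputs and backpropagated gradients. It is continuous in $\bar\theta$, and such rotations in any layer leave it unchanged.

**Step 2: Reduction to finitely many times.** Let $c_1>\dots>c_q$ be a nonempty list containing all critical values of $\mathcal L$. For $\rho>0$, let $n_j$ be the smaller of $\bar\tau$ and the first $n$ with $\mathcal L(\bar\theta^n)\le c_j+\rho$. Put $n_{q+1}=\bar\tau$. These are ordered stopping times, and rotations do not change them.

Work on the event where Lemma 1 applies to the reference run. By (5), only $O_\rho(1)$ steps have loss at distance at least $\rho$ from every $c_j$. Every other $n<\bar\tau$ lies in some $[n_j,n_{j+1})$ and has loss at least $c_j-\rho$. For such $n$, (5) gives
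$$\|\bar\theta^n-\bar\theta^{n_j}\|\le\Psi(c_j+\rho)-\Psi(c_j-\rho)+o(1).$$
Let $\rho\to0$ sufficiently slowly with $\alpha$. Write $r_j=n_j/T$ and $\Gamma_j=\Gamma(\bar\theta^{n_j})$. Then, up to a uniform $o(1)$,
$$y_g(s)=-1+\sum_{j=1}^q\big|[r_j,r_{j+1})\cap[0,s]\big|\,\log\big(1-\eta\lambda+\eta\|\Gamma_j[O_g^{n_j}V_g^{n_j}]\|\big).\tag{7}$$
It suffices to prove the lemma with $y_g$ defined by (7).

**Step 3: Resampling.** Let $W_j$ be the stack at step $n_j$. Choose a $2d$-dimensional subspace $E_j\subset\mathbb R^m$ containing its columns, as a measurable function of $W_j$. Put $E_0=\{0\}$. Given the run, draw independent matrices $\Omega_0,\dots,\Omega_{q-1}$, with $\Omega_j$ Haar among the orthogonal matrices that fix $E_j$ pointwise.

For $j=q-1,\dots,1$ in turn, rotate all iterates from $n_j$ onward by $\Omega_j$. Then rotate the whole run by $\Omega_0$. Each operation preserves the law of the run. For $j\ge1$, this follows from Step 1 and the strong Markov property, because $\Omega_j$ fixes the state at $n_j$.

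These operations leave $r_j$ and $\Gamma_j$ unchanged and replace $W_j$ by $\Theta_jW_j$, where $\Theta_0=I$ and $\Theta_{j+1}=\Theta_j\Omega_j$. We may therefore fix $(r_j,\Gamma_j,W_j,E_j)_j$ and use only the randomness of the rotations.

**Step 4: A joint density.** Choose an orthonormal $2d$-frame $F_{j+1}$ in $E_j^\perp$ such that $E_{j+1}\subset E_j+\operatorname{span}F_{j+1}$. Since $\Theta_{j+1}=\Theta_j$ on $E_j$, induction gives deterministic matrices $C_{ij}$ with
$$\Theta_jW_j=\sum_{i\le j}\Theta_iF_i\,C_{ij}.\tag{8}$$
Let $X\subset\mathbb R^m$ be the $2k$-dimensional coordinate subspace for the rows of $h$ and $h'$. Let $Y_i$ consist of those rows of $\Theta_iF_i$.

Suppose that $X\cap\Theta_jE_j=\{0\}$, which holds for $j=0$. Given $\Omega_0,\dots,\Omega_{j-1}$, the frame $\Theta_{j+1}F_{j+1}$ is uniform in $(\Theta_jE_j)^\perp$. This space has dimension at least $2d+2k$, and $X$ projects injectively into it. So $Y_{j+1}$ is an invertible matrix times a Haar corner, and it has a conditional density by (F3).

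Moreover, the span of the frame almost surely meets the projection of $X$ only at zero. Hence $X\cap\Theta_{j+1}E_{j+1}=\{0\}$ almost surely. By induction, $(Y_1,\dots,Y_q)$ has a joint density. Split it by rows into $(Y^h,Y^{h'})$.

If the heads lie in different layers, perform Steps 3 and 4 independently in the two layers, each with its own $\Gamma_j$ and with $\dim X=k$. Again $(Y^h,Y^{h'})$ has a joint density.

**Step 5: Exact ties have probability zero.** By (7) and (8), $M_h$ is a function of $Y^h$. Scaling $Y^h$ by $c>0$ multiplies every $O_h^{n_j}V_h^{n_j}$ by $c^2$.

Fix $s$ and suppose $M_h(s)=0$. At a time where $y_h=0$, some term of (7) has positive length and nonzero norm, since otherwise $y_h\le-1$. Scaling by any $c>1$ then makes $M_h(s)>0$. So $\{Y^h:M_h(s)=0\}$ meets each ray at most once, and is Lebesgue-null. The same holds for $h'$.

The zero set of the nondecreasing function $M_{h'}$ is an interval. Almost surely it contains no rational number, so it has at most one point. That point depends only on $Y^{h'}$. By Fubini's theorem, $M_h$ almost surely does not vanish there.

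**Step 6: Uniformity.** The parameters $(r_j,\Gamma_j,W_j,E_j)_j$ range over a compact set that does not depend on $\alpha$. The law of $(M_h,M_{h'})$ depends weakly continuously on them. The events in the statement are closed and decrease to the event of an exact tie as $\gamma\to0$. If their probabilities did not tend to zero uniformly, a convergent sequence of parameters and the Portmanteau theorem would give exact ties positive probability. This contradicts Step 5. $\square$

*Proof of Theorem 1.* **Step 1: Plateaus and the selection rule.** Apply (6) and Lemma 4 with $D=\{h\}$. Before stopping, $B_h(\pi\theta)$ and $B_h(\theta)$ differ by $O(\varepsilon^2)$. So the true run satisfies
$$T^{-1}\log\|a_h^n\|=-1+T^{-1}\sum_{i<n}\log\|B_h(\theta^i)\|+o(1)\tag{9}$$
in probability, uniformly until $n=\tau$ or $\|a_h^n\|$ first exceeds $\varepsilon^2$.

Call a run *good* if the noise bounds of Appendix A.1 hold and (9) holds for every head, with a deterministic error tending to zero slowly enough. Runs are good with probability tending to one. On good runs, $\theta_\alpha$ is bounded with bounded variation, and the $x_{\alpha,h}$ are uniformly Lipschitz. This proves tightness.

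Every neighborhood of a point in the support of a limit law has probability bounded below for small $\alpha$, so it contains good runs. Each such point is therefore a limit of good runs. Lemma 1 and Proposition 1 now give item 1. Passing to the limit in (9) gives item 2, because $T^{-1}\log\varepsilon^2\to0$. We also have $x_h\le0$, because $\|a_h^n\|\le R+1$.

**Step 2: Activations end plateaus.** Take a limit of good runs, and suppose that $s_{j-1}<s<t_h<s'<s_j$. Put $B=B_h(\theta_j)$. Choose $\zeta>0$ so that $B$ has no eigenvalue in $(1,1+4\zeta)$ and
$$x_h(s)+(t_h-s)\log(1+2\zeta)<0.$$
For small $\alpha$, Lemma 2 applies with $\mu=1$ to every update of $a_h$ between steps $\lfloor sT\rfloor$ and $\lfloor s'T\rfloor$. If $a_h$ stayed outside the cone $\{u_+\ge u_-\}$ through step $\lfloor t_hT\rfloor$ along a subsequence, we would get $x_h(t_h)<0$. So it is in the cone by that step, and it remains there. Then $x_h(s')\ge(s'-t_h)\log(1+2\zeta)>0$, a contradiction. Since $t_h>0$, every finite $t_h$ is one of $s_1,\dots,s_J$.

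**Step 3: Activations are distinct.** Fix $D,h,h'$ as in Lemma 5. Consider the event that $t_h=t_{h'}=t<\infty$ and $D=\{g:t_g\ge t\}$. There are finitely many such triples, so it suffices to show that this event is null.

For $\gamma,\iota>0$, let $\mathcal U_{\gamma,\iota}$ be the open set of paths for which some $s<s_*$ satisfies
$$\max_{g\in D}\max_{r\le s}x_g(r)<-\iota,\qquad x_h(s)>-\gamma,\qquad x_{h'}(s)>-\gamma.$$
For each $\gamma$, our event lies in the increasing union of these sets as $\iota\downarrow0$.

For small $\alpha$ we have $\alpha^\iota\le\varepsilon^2$. A good run in $\mathcal U_{\gamma,\iota}$ therefore has a step $n<\nu$ with $\|a_h^n\|,\|a_{h'}^n\|\ge\alpha^{2\gamma}$. By Lemma 4, we may estimate the probability of such a step using $\tilde\theta$. There, by (6), it forces $|M_h(n/T)|,|M_{h'}(n/T)|\le3\gamma$, except with probability $o(1)$.

By the Portmanteau theorem, the limit probability of $\mathcal U_{\gamma,\iota}$ is at most the upper limit in Lemma 5 at $3\gamma$. Letting $\iota\to0$ and then $\gamma\to0$ proves item 3.

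**Step 4: Counting.** Let $\lambda=0$ and $H\ge J_\star+H_0$. If at most $j-1$ heads are activated before $s_j$, every layer still has at least $H_0$ others. So at most one head is activated at $s_j$. Induction proves item 4.

If (4) failed for every $\gamma$, it would fail along some sequence with $\alpha_i\to0$, $\gamma_i\to0$ and $\varepsilon_i\in[\alpha_i^{\gamma_i},T_i^{-2}]$. This sequence satisfies (2). For every $\gamma>0$, a limit law would give probability at least $\delta$ to the closed event that more than $J_\star$ heads have $\max x_h\ge-\gamma$. Letting $\gamma\to0$ contradicts item 4. $\square$

### A.4 Proof for Section 4.4

*Proof of Theorem 2.* **Step 1: Small queries and keys.** Apply (4) with $\delta/3$, and call its exponent $2\gamma$. Let $\mathcal A$ be the exceptional set. If $\varepsilon\ge\alpha^\gamma$, all other heads satisfy $\|a_h^n\|\le\alpha^{2\gamma}\le\varepsilon^2$ through $\tau$.

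**Step 2: Small values and outputs.** Fix a set $D$ whose complement has at most $J_\star$ heads. In its reference run, each stack $W$ at step $\lfloor ST\rfloor$ has a rotation-invariant law and $m\ge k(H-J_\star)$ rows.

Let $\beta$ be the squared norm of $k$ coordinates of a uniform unit vector in $\mathbb R^m$. Multiplying $\beta$ by an independent $\chi^2_m$ variable gives a $\chi^2_k$ variable. Jensen's inequality then gives $\mathbb E e^{m\beta/4}\le2^{k/2}$. By the singular value decomposition, $\|w_h\|_F^2/\|W\|_F^2$ is, conditionally on the singular values, a convex combination of variables with the law of $\beta$. Convexity and Markov's inequality give
$$\Pr\big(\|w_h\|_F^2>4\|W\|_F^2\,(k+u)/m\big)\le e^{-u}.$$
Take $u=(J_\star+1)\log(LH+1)+\log(3/\delta)$. Transfer this bound to the true run by Lemma 4, and take a union bound over $D$ and $h\in D$. Together with Step 1, the total failure probability is at most $2\delta/3+o(1)$. Outside that event, if the run stays in the ball, every $h\notin\mathcal A$ satisfies
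$$\|O_hV_h\|\le\tfrac12\|w_h\|_F^2\le\frac{2R^2(1+u)}{H-J_\star}.$$

**Step 3: Predictions.** Ablations keep $\theta$ in the ball of radius $R$. There, $\|a_h\|\le R$ and $\sum_h\|O_hV_h\|\le R^2/2$. Each layer is therefore bounded and Lipschitz on bounded inputs, with constants independent of $H$.

Removing head $h$ changes its layer's output by $O(\|O_hV_h\|)$. Resetting its pattern changes that output by $O(\|O_hV_h\|\,\|a_h\|^2)$. Sum these changes over $\mathcal E\setminus\mathcal A$, and propagate them through the network and the task loss. This gives both bounds. $\square$

### A.5 Supporting Result and Proof for Section 4.5

Let $\mathcal V$ be the space of homogeneous polynomials of degree $\kappa$ on $\mathbb R^p$. Its dimension is $d_\kappa=\binom{p+\kappa-1}\kappa$.

**Lemma 6 (Blow-up at a prescribed time).** There are countably many $C^1$ functions $f_i(\Phi,t,u)$, defined on open sets and satisfying $\nabla_uf_i\ne0$, with the following property. If $\Phi\in\mathcal V$ and the solution of $\dot u=\nabla\Phi(u)$ blows up exactly at time $t$, then $f_i(\Phi,t,u(0))=0$ for some $i$.

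*Proof.* Write $r=\|u\|$ and $e=u/r$. Let $\nabla_{\mathbb S}$ denote the gradient on the unit sphere. Then
$$\dot e=r^{\kappa-2}\nabla_{\mathbb S}\Phi(e),\qquad\frac d{ds}r^{2-\kappa}=-\kappa(\kappa-2)\Phi(e).$$
Thus $\Phi(e)$ is nondecreasing, and blow-up forces it to become positive. It follows that $r^{2-\kappa}$ is comparable to $t-s$.

Put $\beta=1/(\kappa-2)$ and $z=(t-s)^\beta u$, and use the time variable $-\log(1-s/t)$. Then $z'=\nabla\Phi(z)-\beta z$, and $z$ stays in a compact annulus. By (F2), it converges to an equilibrium $z_*\ne0$. Euler's identity gives $(\nabla^2\Phi(z_*)-\beta I)z_*=z_*$, so this equilibrium has an unstable direction.

Adjoin $\Phi$ as a variable with $\Phi'=0$. The unstable subspace at $(\Phi,z_*)$ is nonzero and lies in the $z$-directions. Apply (F4) to the time-one map. Orbits that stay near $(\Phi,z_*)$ then lie in a $C^1$ hypersurface $\{f=0\}$ with $\nabla_zf\ne0$.

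Countably many such neighborhoods cover all these equilibria. Pull their defining functions back by the integer-time flow maps and by $z(0)=t^\beta u(0)$. These maps fix $\Phi$ and are local diffeomorphisms in the state variable, so the resulting functions have the required properties. $\square$

*Proof of Theorem 3.* Put $b=J_\star(1+Ld_\kappa)+1$.

**Step 1: Counting dimensions.** A *schedule* consists of times $0=s_0<\dots<s_J$, with $J\le J_\star$, and a polynomial $\Phi_{\ell j}\in\mathcal V$ for each layer and interval. It has at most $b-1$ real parameters. Under a schedule, unit $h$ of layer $\ell$ starts at $g_h$ and follows $\dot u=\nabla\Phi_{\ell j}(u)$ on $(s_{j-1},s_j)$.

Where defined, $u(s_{j-1})$ is smooth in the schedule and $g_h$, and is a local diffeomorphism in $g_h$. By Lemma 6, blow-up at $s_j$ imposes one of countably many $C^1$ equations on the schedule and $g_h$, with nonzero gradient in $g_h$.

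For $b$ distinct units these equations are independent. They define a $C^1$ manifold of dimension at most $(b-1)+bp-b<bp$. Its projection to the $bp$ initial coordinates is null. Hence, for almost every $(g_h)_h$, *no* schedule makes $b$ units blow up at times in $\{s_1,\dots,s_J\}$. Fix such an initialization.

**Step 2: Training produces a schedule.** Suppose the theorem fails. Then, along some sequence $\alpha\to0$, there are $b$ fixed units with $\max_{n\le\tau}\|\omega_h^n\|/\alpha\to\infty$. By Lemma 1 and Proposition 1, we may pass to a subsequence with plateaus $\theta_1,\dots,\theta_J$, where $J\le J_\star$.

Let $\Phi_{\ell,\theta}$ be the degree-$\kappa$ Taylor term of $\omega\mapsto-\eta\langle\Upsilon_\ell(\theta),\varphi(Z_\ell(\theta);\omega)\rangle$, in the notation of Appendix A.2. It is continuous in $\theta$. The rescaled weights $u^n=\omega_h^n/\alpha$ satisfy
$$u^{n+1}=u^n+T^{-1}\big(\nabla\Phi_{\ell,\theta^n}(u^n)+O(\alpha\|u^n\|^\kappa)\big).$$
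This is an Euler scheme whose coefficients converge boundedly, almost everywhere, to the schedule $\Phi_{\ell j}=\Phi_{\ell,\theta_j}$. By Grönwall's inequality, it converges uniformly to the scheduled solution $u(s)$ on each closed interval where that solution exists. If the solution existed on all of $[0,s_*]$, then $u^n$ would stay bounded through $\tau$. So each of the $b$ solutions blows up at some time $t\le s_*$.

**Step 3: Blow-up ends a plateau.** Suppose that $s_{j-1}<t<s'<s_j$ for one of these units, and write $\Phi=\Phi_{\ell j}$. Choose $s\in(s_{j-1},t)$ with $\Phi(e(s))>0$. Choose a regular value $c\in(0,\Phi(e(s)))$ of $\Phi$ on the sphere.

The unit has size $O(\alpha)$ at step $\lfloor sT\rfloor$, so it vanishes at $\theta_j$. Thus $r_n=\|\omega_h^n\|$ tends to zero uniformly between steps $\lfloor sT\rfloor$ and $\lfloor s'T\rfloor$. With $e_n=\omega_h^n/r_n$, Taylor expansion gives, uniformly on this range,
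$$\Phi(e_{n+1})-\Phi(e_n)=r_n^{\kappa-2}\big(\|\nabla_{\mathbb S}\Phi(e_n)\|^2+o(1)\big),\qquad r_{n+1}^{2-\kappa}-r_n^{2-\kappa}=-\kappa(\kappa-2)\Phi(e_n)+o(1).$$
The increments of $\Phi(e_n)$ are $o(1)$ and are positive near the level $c$. Hence $\Phi(e_n)\ge c$ throughout the range, and $r_n^{2-\kappa}$ falls by at least $c$ per step.

For $s''\in(s,t)$, the value of $r_n^{2-\kappa}$ at step $\lfloor s''T\rfloor$ is $T(\|u(s'')\|^{2-\kappa}+o(1))$. When $s''$ is close to $t$, this is less than $c(s'-t)T/2$. The value would then become negative by step $\lfloor s'T\rfloor$, which is impossible.

All $b$ units therefore blow up at times in $\{s_1,\dots,s_J\}$. This contradicts Step 1. $\square$
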